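# The Sharp Cost of an Arbitrary Subgradient in the Inertial Popov Subgradient Extragradient Method for Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Popov method of Wairojjana, ur Rehman, Pakkaranang and Khanpanuk builds its half-space from an arbitrary subgradient. For a nonsmooth bifunction this half-space may exclude the solution. We determine the resulting worst case on solvable $\gamma$-strongly pseudomonotone equilibrium problems with Lipschitz-type constant $c\ge6\gamma$. For sufficiently small non-increasing step sizes $\lambda_n$, the logarithm of the worst relative error is bounded above and below by expressions of the form $K_1\sum(c\lambda_n)^{3/2}-K_2\gamma\sum\lambda_n+O(1)$. This holds for inertia bounded away from one and non-increasing relaxation in $(0,1]$ bounded away from zero. The lower bound is attained, on each finite horizon, by a continuous bifunction on $\mathbb R^3$ with least-norm subgradients. With constant parameters, the largest step size that works on the whole class has order $\gamma^2/c^3$. For mixed variational inequalities with a globally Lipschitz operator, the power $3/2$ in the upper bound improves to $2$.

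**Keywords.** Subgradient extragradient method; Strongly pseudomonotone equilibrium problems; Lipschitz-type condition; Lower bounds

**MSC.** 65K15; 47H05; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. For $\gamma,c>0$, we say that $f$ is

(i) *$\gamma$-strongly pseudomonotone* on $C$ if
$$f(x,y)\ge0\implies f(y,x)\le-\gamma\|x-y\|^2,\qquad\forall\,x,y\in C;$$

(ii) of *Lipschitz type* with constant $c$, in the sense of Mastroeni [9], if
$$f(x,z)-f(x,y)-f(y,z)\le c\|x-y\|^2+c\|y-z\|^2,\qquad\forall\,x,y,z\in\mathbb H.\tag{1}$$

The *equilibrium problem* [2] is:
$$\text{Find }p\in C\text{ such that }f(p,y)\ge0,\qquad\forall\,y\in C.\tag{EP}$$

For variational inequalities, Popov's method [10] needs one operator value per iteration. The subgradient extragradient method of Censor, Gibali and Reich [3] replaces one projection onto $C$ by a projection onto a half-space. These ideas were combined in [8] and carried over to (EP) in [7]. Hieu [5] showed that, under strong pseudomonotonicity, a Popov scheme with vanishing non-summable step sizes needs no knowledge of $\gamma$ or $c$.

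Wairojjana, ur Rehman, Pakkaranang and Khanpanuk [13] added inertia, relaxation and a half-space to Hieu's scheme. From an extrapolated point $w_n$, they compute a proximal point $y_n\in C$ of $f(y_{n-1},\cdot)$. They then solve a second subproblem on
$$H_n=\{z:\langle w_n-\lambda_nv_n-y_n,z-y_n\rangle\le0\},\qquad v_n\in\partial_2f(y_{n-1},y_n).$$
No further condition is placed on $v_n$. Their analysis uses $p\in H_n$ in passing from (5) to (9) of [13]. This is justified if $w_n-\lambda_nv_n-y_n$ is normal to $C$ at $y_n$. That requirement is automatic for differentiable sections, and other authors impose it explicitly (see, e.g., [14]). For a general subgradient, $H_n$ can exclude $p$.

The vanishing step sizes and strong pseudomonotonicity in [13] leave open the possibility that the method converges anyway. We show that it does for non-increasing step sizes, and we find the best estimate that can hold for it. Our results assume that (EP) is solvable and that the parameters satisfy condition (P) of Section 3.

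* For small step sizes, the error is bounded by a multiple of
$$\exp\sum\big(K(c\lambda_n)^{3/2}-\gamma\lambda_n/K\big),$$
for every choice of subgradients (Theorem 3.3).
* When $c\ge6\gamma$, this bound is sharp up to the constants, for every such parameter sequence and every finite horizon (Theorem 3.5).
* With constant parameters, the method can cycle once $\lambda$ exceeds a constant multiple of $\gamma^2/c^3$, as long as $\lambda\le5/c$. Above $5/c$ it can be unbounded (Theorem 3.6).

Thus, for large $\kappa=c/\gamma$, the best linear convergence factor with constant parameters is $1-\Theta(\kappa^{-3})$. The power $3/2$ reflects a difference between condition (1) and Lipschitz continuity of an operator: it cannot occur for mixed variational inequalities (Corollary 4.1).

Linear rates for related subgradient extragradient methods are known [12], and an inertial method without the second subproblem is studied in [6]. We know of no earlier sharp estimate for half-spaces built from arbitrary subgradients. We borrow three ideas: Rockafellar's construction of a potential from chains [11], the weights used by Attouch and Cabot [1] to sum inertial terms, and the use of regular polygons as cycles by Goujaud, Taylor and Dieuleveut [4].

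Section 2 collects the lemmas on bifunctions. Section 3 proves the upper and lower bounds. Section 4 treats variational inequalities, and Section 5 evaluates the bounds for common step sizes.

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The first lemma is the usual optimality condition for a proximal step.

**Lemma 2.1.** *Let $g:\mathbb H\to\mathbb R$ be convex, let $D$ be convex, and let $y$ minimize $\lambda g+\frac12\|\cdot-w\|^2$ on $D$, where $\lambda>0$. Then*
$$\lambda\big(g(y)-g(z)\big)\le\langle w-y,y-z\rangle,\qquad\forall\,z\in D.$$

A *chain* is a finite sequence $\xi_0,\dots,\xi_N$ in $C$, with $N\ge0$. Its length is $\ell=\sum_j\|\xi_j-\xi_{j-1}\|$, and its sum is $S=\sum_jf(\xi_{j-1},\xi_j)$.

**Lemma 2.2.** *If (1) holds, every chain satisfies $f(\xi_0,\xi_N)\le S+4c\ell^2$.*

*Proof.* We use induction on $N$, the cases $N\le1$ being clear. Choose an edge $(\xi_{j-1},\xi_j)$ such that the parts before and after it each have length at most $\ell/2$. Two applications of (1) give
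$$f(\xi_0,\xi_N)\le f(\xi_0,\xi_{j-1})+f(\xi_{j-1},\xi_j)+f(\xi_j,\xi_N)+2c\ell^2.$$
By the induction hypothesis, each of the two parts contributes an error of at most $4c(\ell/2)^2=c\ell^2$. □

**Lemma 2.3.** *Assume (1). Let $p\in C$ be such that $h(x):=-f(x,p)\ge0$ on $C$, and put $r(x)=\|x-p\|$. There is a function $\phi:C\to[0,\infty)$ such that, for all $x,y\in C$,*
$$\phi(x)\le h(x)+4c\,r(x)^2,\qquad \phi(y)-\phi(x)\le f(x,y)+32c\|x-y\|\big(r(x)+r(y)\big).\tag{2}$$

*Proof.* Define the weight of a chain by
$$W=\sum_j\|\xi_j-\xi_{j-1}\|\big(r(\xi_{j-1})+r(\xi_j)\big).$$
Note that $r(\xi_j)^2\le r(\xi_0)^2+W$ for every $j$. Lemma 2.2, together with (1) for the triple $(\xi_0,\xi_N,p)$, gives
$$-S\le h(\xi_0)-h(\xi_N)+5c\ell^2+c\big(r(\xi_0)+\ell\big)^2.\tag{3}$$

Cut the chain into consecutive blocks. A block starting at $\xi_a$ ends at the first later vertex where its length is at least $r(\xi_a)/2$. The last block may be incomplete.

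Consider a complete block. Let $\ell''$ be the length of its last edge, and $\ell'$ the length of the rest. All vertices before its last one satisfy $r\ge r(\xi_a)/2\ge\ell'$. Its weight is therefore at least $\ell'^2+\ell''^2\ge(\ell'+\ell'')^2/2$. When (3) is applied to this block, the last two terms total at most $14c(\ell'+\ell'')^2$, hence at most $28c$ times its weight.

For an incomplete block, these terms total at most $4c\,r(\xi_a)^2\le4c(r(\xi_0)^2+W)$. Adding over the blocks and using $h\ge0$, we obtain
$$-S-32cW\le h(\xi_0)+4c\,r(\xi_0)^2.$$

Let $\phi(x)$ be the supremum of $-S-32cW$ over all chains starting at $x$. The trivial chain gives $\phi\ge0$, and the first inequality in (2) has just been proved. The second follows by placing $x$ in front of a chain starting at $y$. □

## 3. Main Results

**Assumption 1.** For $0<\gamma\le c$, a problem belongs to the class $\mathcal P(\gamma,c)$ if it has a solution $p$ and:

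(C1) $f(x,x)=0$ on $C$, and $f$ is $\gamma$-strongly pseudomonotone on $C$;

(C2) $f$ satisfies (1);

(C3) $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$ for each $x\in\mathbb H$.

These are the hypotheses of [13], with $c=\max\{c_1,c_2,\gamma\}$. They imply
$$h(x)=-f(x,p)\ge\gamma\|x-p\|^2,\qquad\forall\,x\in C,\tag{4}$$
so the solution is unique. Fix $\vartheta\in[0,1)$ and $\beta\in(0,1]$. We always assume
$$0\le\vartheta_n\le\vartheta,\qquad\beta\le\beta_{n+1}\le\beta_n\le1,\qquad0<\lambda_{n+1}\le\lambda_n.\tag{P}$$

**Algorithm 1** ([13], with the stopping test omitted).

*Initialization:* Choose $x_{-1},x_0,y_0\in\mathbb H$. Put $w_0=x_0+\vartheta_0(x_0-x_{-1})$ and
$$x_1=\arg\min_{y\in C}\Big\{\lambda_0f(y_0,y)+\tfrac12\|y-w_0\|^2\Big\}.$$
For $n\ge1$, perform the following steps.

*Step 1:* Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\Big\{\lambda_nf(y_{n-1},y)+\tfrac12\|y-w_n\|^2\Big\}.$$

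*Step 2:* Choose $v_n\in\partial_2f(y_{n-1},y_n)$. Put $H_n=\{z:\langle w_n-\lambda_nv_n-y_n,z-y_n\rangle\le0\}$ and
$$z_n=\arg\min_{y\in H_n}\Big\{\lambda_nf(y_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

*Step 3:* Put $x_{n+1}=(1-\beta_n)w_n+\beta_nz_n$.

Throughout, $K$ denotes a sufficiently large constant, which may change between formulas, and $\varepsilon$ denotes a sufficiently small positive constant. These constants, and those implicit in $O(\cdot)$, depend **only on $\vartheta$ and $\beta$**. We put
$$\alpha_n=c\lambda_n,\qquad R_n=\max\{\|x_n-p\|,\|x_{n-1}-p\|,\|y_{n-1}-p\|\}.$$
We also put
$$\tau_n=\sum_{j\ge n}\vartheta_n\cdots\vartheta_j,\qquad T_n=1+\tau_{n+1},\qquad q_n=x_n+\tau_n(x_n-x_{n-1}).$$
Then $1\le T_n\le T:=1/(1-\vartheta)$ and $\tau_n=\vartheta_nT_n$. It follows that
$$q_{n+1}=q_n+T_n\beta_n(z_n-w_n).\tag{5}$$

### 3.1 The upper bound

The first lemma does not require $p\in H_n$.

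**Lemma 3.1.** *For every choice of $v_n$,*
$$\|z_n-y_n\|^2\le\lambda_n\big[f(y_{n-1},z_n)-f(y_{n-1},y_n)-f(y_n,z_n)\big].\tag{6}$$
*If $\alpha_n\le1/2$, then $\|z_n-y_n\|^2\le2\alpha_n\|y_n-y_{n-1}\|^2$.*

*Proof.* Since $z_n\in H_n$,
$$\langle w_n-y_n,z_n-y_n\rangle\le\lambda_n\langle v_n,z_n-y_n\rangle\le\lambda_n\big[f(y_{n-1},z_n)-f(y_{n-1},y_n)\big].$$
Since $y_n\in H_n$, Lemma 2.1 gives $\lambda_nf(y_n,z_n)\le\langle w_n-z_n,z_n-y_n\rangle$. Adding these inequalities proves (6). The last assertion follows from (1). □

**Lemma 3.2.** *Consider a problem in $\mathcal P(\gamma,c)$. Let $\nu\in\{\frac12,1\}$, $m\ge1$, $y_{m-1}\in C$ and $\alpha_m\le\varepsilon$. Suppose that Steps 1 and 3 hold for $n\ge m$, where $z_n$ is any point satisfying*
$$\|z_n-y_n\|\le2\alpha_n^\nu\big(\|y_n-y_{n-1}\|+\|w_n-y_n\|\big).\tag{7}$$
*Then*
$$R_n\le KR_m\exp\sum_{j=m}^{n-1}\Big(K\alpha_j^{1+\nu}-\frac{\gamma\lambda_j}{K}\Big),\qquad n\ge m.$$

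*Proof.* By translation, assume $p=0$. Write
$$d_n=x_n-x_{n-1},\quad g_n=w_n-z_n,\quad e_n=z_n-y_n,\quad u_n=w_n-y_n,\quad\delta_n=y_n-y_{n-1}.$$
Put $h_n=h(y_n)$ and $\phi_n=\phi(y_n)$, with $\phi$ from Lemma 2.3. Define
$$D_n^2=\|d_{n+1}\|^2+\|d_n\|^2+\|e_n\|^2\quad(n\ge m),\qquad G_n^2=D_n^2+D_{n-1}^2\quad(n>m).$$
We have
$$\beta_ng_n=\vartheta_nd_n-d_{n+1},\qquad z_n=x_{n+1}-(1-\beta_n)g_n.\tag{8}$$
For $n>m$, the vectors $g_n$, $u_n$, $z_n-z_{n-1}$ and $\delta_n$ therefore have norm at most $KG_n$. Moreover,
$$\|q_n-y_{n-1}\|\le KD_{n-1},\qquad\|e_n\|\le K\alpha_n^\nu G_n.\tag{9}$$

*An estimate for the increments.* Put $B_n=\beta_n(1-\beta_n)\|g_n\|^2$. By (P), the number $\beta_n(1-\beta_{n-1})$ is at most both $\beta_n(1-\beta_n)$ and $\beta_{n-1}(1-\beta_{n-1})$. Hence (8) gives
$$2\beta_n\langle g_n,z_n-z_{n-1}\rangle\le\vartheta^2\|d_n\|^2-\|d_{n+1}\|^2+B_{n-1}-B_n.$$
Let $\mu=(1-\vartheta^2)/8$. Replacing the left side by $2\beta_n\langle u_n,\delta_n\rangle$ changes it by at most
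$$KG_n(\|e_n\|+\|e_{n-1}\|)\le\tfrac\mu2G_n^2+K_1(\|e_n\|^2+\|e_{n-1}\|^2)$$
for a constant $K_1$. Define
$$E_n=(1-2\mu)\|d_{n+1}\|^2+2\mu\|d_n\|^2+B_n+(K_1+2\mu)\|e_n\|^2.$$
Then $2\mu D_n^2\le E_n\le KD_n^2$. Collecting terms, and then using (9) with $\varepsilon$ small, we get
$$\begin{aligned}2\beta_n\langle u_n,\delta_n\rangle&\le E_{n-1}-E_n-\tfrac32\mu G_n^2+(2K_1+4\mu)\|e_n\|^2\\&\le E_{n-1}-E_n-\mu G_n^2.\end{aligned}\tag{10}$$

*An estimate for the distance.* Put $f_n=f(y_{n-1},y_n)$. Lemma 2.1, tested at $y_{n-1}$ and at $0$, yields
$$\lambda_nf_n\le\langle u_n,\delta_n\rangle,\qquad\lambda_n(f_n+h_{n-1})\le\langle u_n,y_n\rangle.\tag{11}$$
Let $A\ge T$. Adding these inequalities with weights $A-T_n$ and $T_n$ gives
$$\lambda_n(Af_n+h_{n-1})\le T_n\langle u_n,y_{n-1}\rangle+A\langle u_n,\delta_n\rangle.\tag{12}$$
By (5) and (9),
$$\|q_{n+1}\|^2\le\|q_n\|^2-2T_n\beta_n\langle u_n,y_{n-1}\rangle+KG_n^2+K\alpha_n^\nu G_n\|q_n\|.\tag{13}$$
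By (2) and (9),
$$-f_n\le\phi_{n-1}-\phi_n+KcG_n(\|q_n\|+G_n).\tag{14}$$

Set $U_n=E_{n-1}+2\beta_n\lambda_n\phi_{n-1}$. Since $\beta_n\lambda_n$ is non-increasing and $\phi\ge0$, inequalities (10) and (12)–(14) imply
$$\begin{aligned}\|q_{n+1}\|^2+AU_{n+1}\le{}&\|q_n\|^2+AU_n-2\beta\lambda_nh_{n-1}\\&-(\mu A-K-KA\alpha_n)G_n^2+K(\alpha_n^\nu+A\alpha_n)G_n\|q_n\|.\end{aligned}$$
Fix a sufficiently large constant $A_*\ge T$. For $A\ge A_*$ and $\varepsilon$ small, Young's inequality gives
$$\|q_{n+1}\|^2+AU_{n+1}\le\|q_n\|^2+AU_n-\Delta_n+K\Big(\frac{\alpha_n^{2\nu}}A+A\alpha_n^2\Big)\|q_n\|^2,\tag{15}$$
where $\Delta_n=2\beta\lambda_nh_{n-1}+\frac\mu2G_n^2$.

The first inequality in (2) shows that
$$U_n\le KG_n^2+2\lambda_nh_{n-1}+8\alpha_n\|y_{n-1}\|^2.$$
Using (4), (9) and $\gamma\lambda_n\le\alpha_n$, we find a constant $K_2$ such that, whenever $A\alpha_n\le1$,
$$U_n\le K_2\Delta_n+K\alpha_n\|q_n\|^2,\qquad\gamma\lambda_n(\|q_n\|^2+AU_n)\le K_2\Delta_n.\tag{16}$$

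*The choice of the weight.* Put $\eta=1/(2K_2)$, $A_m=A_*$ and
$$A_n=\min\{A_{n-1}+\eta,\ A_*\alpha_n^{\nu-1}\},\qquad n>m.$$
This sequence is non-decreasing, and $A_n\alpha_n\le A_*\sqrt\varepsilon\le1$. Let $V_n=\|q_n\|^2+A_{n-1}U_n$. Applying (15) and (16) with $A=A_n$, we obtain
$$V_{n+1}\le(1-\eta\gamma\lambda_n+K\zeta_n)V_n,\qquad\zeta_n=\frac{\alpha_n^{2\nu}}{A_n}+A_n\alpha_n^2+\alpha_n(A_n-A_{n-1}).\tag{17}$$

If $\nu=1$, then $A_n=A_*$ and $\zeta_n\le K\alpha_n^2$. If $\nu=\frac12$, then either $A_n=A_*\alpha_n^{-1/2}$ or $A_n-A_{n-1}=\eta$. In both cases,
$$\zeta_n\le K\alpha_n^{3/2}+K\alpha_n(A_n-A_{n-1}).$$
The last terms have a bounded sum, because
$$\sum_{n>m}\alpha_n(A_n-A_{n-1})\le A_*^2\sum_{n>m}\frac{A_n-A_{n-1}}{A_n^2}\le A_*.$$

*The initial value.* By (1), $h_m\le f_m+h_{m-1}+c\|\delta_m\|^2+c\|y_m\|^2$. The second inequality in (11) also holds at $n=m$, so
$$\lambda_mh_m+\|y_m\|^2\le\|w_m\|\|y_m\|+\alpha_m\big(2\|y_{m-1}\|^2+3\|y_m\|^2\big).$$
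For $\varepsilon\le1/6$, the left side is thus at most $KR_m^2$. Together with (7) and (2), this gives $V_{m+1}\le KR_m^2$. Finally, (9) gives $R_n^2\le KV_n$ for $n>m$. Iterating (17) completes the proof. □

**Theorem 3.3.** *Apply Algorithm 1, with arbitrary subgradients and parameters satisfying* (P), *to a problem in $\mathcal P(\gamma,c)$. If $m\ge1$, $y_{m-1}\in C$ and $c\lambda_m\le\varepsilon$, then*
$$R_n\le KR_m\exp\sum_{j=m}^{n-1}\Big(K(c\lambda_j)^{3/2}-\frac{\gamma\lambda_j}K\Big),\qquad n\ge m.\tag{18}$$
*In particular, if $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then $x_n$, $y_n$ and $w_n$ converge strongly to $p$ from every starting point.*

*Proof.* Lemma 3.1 gives (7) with $\nu=\frac12$, so Lemma 3.2 gives (18). If $\lambda_n\to0$, its hypotheses hold for all large $m$, and the summands are eventually at most $-\gamma\lambda_j/(2K)$. □

### 3.2 The lower bound

The idea of the construction is as follows. The iterates rotate in a plane, which is the floor of a steep valley. If consecutive iterates are at distance $d$, condition (1) allows the old section $f(y_{n-1},\cdot)$ to raise the floor near $y_n$ by about $cd^2$. The point $y_n$ can then lie on the valley wall at that height. The boundary of $H_n$ forms a ramp from $y_n$ down to the floor, and descending it moves the iterate outwards by about $\sqrt{c\lambda_n}\,d$.

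Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where $\mathbb C$ is the complex plane with its real inner product, and write $x=(x',x_3)$. Assume $c\ge6\gamma$ and let
$$\Gamma=\{a\in\mathbb C:\ |a|=c,\ \ 2\gamma\le\operatorname{Re}a\le3\gamma,\ \ \operatorname{Im}a<0\}.$$
For $a\in\Gamma$, consider the planar recursion
$$\begin{aligned}W_n&=X_n+\vartheta_n(X_n-X_{n-1}),&Y_n&=W_n-\lambda_n(1-s_n)aY_{n-1},\\Z_n&=W_n-\lambda_naY_n+P_n,&X_{n+1}&=W_n+\beta_n(Z_n-W_n),\end{aligned}\tag{19}$$
with $s_n\ge0$ and $P_n\in\mathbb C$. Call step $n$ *plain* if $s_n=P_n=0$. Call it *active* if $0<s_n\le\frac14$, $Y_{n-1}\ne0$, and

(A1) $|Z_{n-1}-Y_{n-1}|\le s_n|Y_{n-1}|$;

(A2) $-\langle aY_{n-1},Y_n-Y_{n-1}\rangle\ge6cs_n|Y_{n-1}|^2$;

(A3) $|\langle P_n,Z_n-Y_n\rangle|\le\alpha_ns_n^2|Y_{n-1}|^2$;

(A4) $\langle P_n,Z_n-W_n\rangle>0$.

**Lemma 3.4.** *Consider a solution of (19) in which each step is plain or active. Assume one of the following:*

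(a) *the steps are $1,\dots,N$, step $1$ is plain, and $Y_0,\dots,Y_N$ are distinct;*

(b) *all the data are indexed by the integers and have period $N$, and $Y_1,\dots,Y_N$ are distinct.*

*Then there are a problem in $\mathcal P(\gamma,c)$, with $C=\mathbb R^3$, $p=0$ and $f$ continuous, and numbers $t_n\ge0$, such that*
$$x_n=(X_n,0),\quad w_n=(W_n,0),\quad y_n=(Y_n,t_n),\quad z_n=(Z_n,0)$$
*satisfy Steps 1–3 with $v_n$ the subgradient of least norm. In case* (a), *$t_0=0$ and $f(y_0,y)=\langle aY_0,y'-Y_0\rangle+M|y_3|$ for some $M>0$.*

*Proof.* Only finitely many steps need to be considered, with indices read modulo $N$ in case (b).

*The unperturbed bifunction.* For $M>0$, put
$$f_0(x,y)=\langle ax',y'-x'\rangle+2\gamma x_3(y_3-x_3)+M(|y_3|-|x_3|).$$
Then
$$f_0(x,y)+f_0(y,x)\le-2\gamma\|x-y\|^2,\qquad f_0(x,z)-f_0(x,y)-f_0(y,z)\le c\|x-y\|\|y-z\|.$$
We shall take $f=f_0+\pi$, where
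$$0\le\pi(x,y)\le\min\Big\{\frac c4\|x-y\|^2,\ \ \frac14[-f_0(x,y)]_++\frac\gamma4\|x-y\|^2\Big\}.\tag{20}$$
Any such $f$ vanishes on the diagonal and has $f(0,y)\ge0$. It satisfies (C2), since
$$c\|x-y\|\|y-z\|+\tfrac c4\|x-z\|^2\le c\|x-y\|^2+c\|y-z\|^2.$$
To check (C1), suppose $f(x,y)\ge0$. Then (20) gives $f_0(x,y)\ge-\frac\gamma3\|x-y\|^2$. Therefore $f_0(y,x)\le-\frac{5\gamma}3\|x-y\|^2$, and
$$f(y,x)\le\tfrac34f_0(y,x)+\tfrac\gamma4\|x-y\|^2\le-\gamma\|x-y\|^2.$$

*The perturbation.* For an active step, put
$$b_n=2cs_n^2|Y_{n-1}|^2,\qquad t_n=b_n/M,\qquad m_n=\langle P_n,Z_n-Y_n\rangle.$$
All other $t_n$ are zero. Choose $M$ so large that every number $2\gamma t_n$ and every number
$$k_n:=t_n/\lambda_n+2\gamma t_{n-1}$$
is at most $M/2$. For an active step and a small $\delta>0$, define
$$\begin{aligned}\Lambda_n(y)&=-\langle aY_{n-1},y'-Y_{n-1}\rangle,\\\psi_n(y)&=\langle P_n,y'-Y_n\rangle+\frac{m_n}{t_n}(y_3-t_n),\\\pi_n(y)&=\Big[s_n\Lambda_n(y)-b_n-k_ny_3+\delta[\psi_n(y)]_+-M|y_3|\Big]_+.\end{aligned}$$
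The function $M|y_3|+\pi_n(y)$ is a maximum of two convex functions, so it is convex. Set
$$\pi(x,y)=\sum_{n\text{ active}}\Big[1-\frac{\|x-y_{n-1}\|}\eta\Big]_+\pi_n(y),$$
where $\eta>0$ is less than half the least distance between the points $y_j$. At most one coefficient is nonzero at any $x$, and it lies in $[0,1]$. Thus $f$ is continuous and satisfies (C3).

We verify (20) for small $\delta$ and $\eta$. Fix an active $n$, and write $\xi=y_{n-1}$ and $r=s_n|Y_{n-1}|$. If $|y'-Y_{n-1}|\le r$, then $s_n\Lambda_n(y)-b_n\le-b_n/2$. By (A1), for small $\delta$,
$$\pi_n(y)=0\ \text{ whenever }\|y-\xi\|\le r,\qquad\pi_n(z_{n-1})=0.\tag{21}$$
For every $y$ we have
$$s_n\Lambda_n(y)-b_n\le cr\|y-\xi\|-2cr^2\le\tfrac c8\|y-\xi\|^2,\qquad-f_0(\xi,y)\ge\Lambda_n(y)-2M|y_3|.$$
Since $s_n\le\frac14$ and $k_n\le M/2$, it follows that
$$\pi_n(y)\le\min\Big\{\frac c8\|y-\xi\|^2,\ \frac14[-f_0(\xi,y)]_+\Big\}+\delta[\psi_n(y)]_+.\tag{22}$$
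Now let $\|y-\xi\|\ge r$ and $\|x-\xi\|\le\eta\le r/10$. There is a number $B$, independent of $x,y,\delta,\eta$, such that
$$\|y-\xi\|\le\tfrac{10}9\|y-x\|,\qquad[\psi_n(y)]_+\le B\|y-x\|^2,\qquad|f_0(x,y)-f_0(\xi,y)|\le\eta B\|y-x\|^2.$$
The last two bounds hold because their left sides grow at most linearly in $y$, while $\|y-x\|\ge0.9r$. Hence (21) and (22) imply (20) when $\delta$ and $\eta$ are small.

*The point $y_n$ and the half-space.* At a plain step, $f(y_{n-1},\cdot)=f_0(y_{n-1},\cdot)$, and
$$\partial_2f(y_{n-1},y_n)=\{aY_{n-1}\}\times\big(2\gamma t_{n-1}+[-M,M]\big).$$
Its least-norm element is $(aY_{n-1},0)=(w_n-y_n)/\lambda_n$. Thus Step 1 returns $y_n$, and $H_n=\mathbb R^3$.

At an active step, (A2) gives $s_n\Lambda_n(y_n)\ge3b_n$. The expression inside the outer bracket defining $\pi_n$ is therefore at least $b_n/2$ at $y_n$. Near $y_n$, the section $f(y_{n-1},\cdot)$ is the sum of $\delta[\psi_n]_+$ and an affine function with gradient
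$$v^*=\big((1-s_n)aY_{n-1},\,-t_n/\lambda_n\big)=(w_n-y_n)/\lambda_n.$$
Since $\psi_n(y_n)=0$, the subdifferential at $y_n$ is the segment $[v^*,v^*+\delta\nabla\psi_n]$. So Step 1 again returns $y_n$.

Every element of this segment other than $v^*$ gives $H_n=\{\psi_n\ge0\}$. The least-norm element differs from $v^*$, because (A4) gives
$$\lambda_n\langle v^*,\nabla\psi_n\rangle=\langle W_n-Y_n,P_n\rangle-m_n=\langle W_n-Z_n,P_n\rangle<0.$$

*The point $z_n$.* The subdifferential of $\lambda_nf_0(y_n,\cdot)+\frac12\|\cdot-w_n\|^2$ at $z_n$ is
$$\{P_n\}\times\lambda_n\big(2\gamma t_n+[-M,M]\big).$$
At a plain step, it contains $0$. At an active step, it contains $\nabla\psi_n$, since $|m_n|/t_n\le\lambda_nM/2$ by (A3). In that case we also have $\psi_n(z_n)=0$. Thus in both cases $z_n$ minimizes this function on $H_n$.

Finally, $f(y_n,\cdot)\ge f_0(y_n,\cdot)$, with equality at $z_n$ by (21). Hence $z_n$ is also the minimizer in Step 2. □

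We can now show that (18) is sharp.

**Theorem 3.5.** *Let $c\ge6\gamma$, let* (P) *hold, and let $c\lambda_0\le\varepsilon$. For every $N$ there is a problem in $\mathcal P(\gamma,c)$, with $C=\mathbb R^3$, $p=0$ and $f$ continuous, on which Algorithm 1 with least-norm subgradients and $x_{-1}=x_0=y_0=(1,0,0)$ satisfies*
$$\|x_n\|\ge\frac1K\exp\sum_{j=1}^{n-1}\Big(\frac{(c\lambda_j)^{3/2}}K-K\gamma\lambda_j\Big),\qquad1\le n\le N.\tag{23}$$

*Proof.* Fix $\rho\in[1-\beta/2,1)$ with $\rho^2>\vartheta$. Put
$$\bar\alpha_0=\alpha_0,\qquad\bar\alpha_n=\max\{\alpha_n,\rho\bar\alpha_{n-1}\},\qquad J=\{n\ge2:\bar\alpha_n=\alpha_n\}.$$
Then $\rho\bar\alpha_{n-1}\le\bar\alpha_n\le\bar\alpha_{n-1}$, with equality on the left for every $n\ge2$ outside $J$. Consequently,
$$\sum_{n\notin J}\bar\alpha_n=O(\alpha_0).\tag{24}$$

Let $\sigma=\beta/32$ and $Q_n=X_n+\tau_n(X_n-X_{n-1})$. Start (19) from $X_0=Y_0=1$ and $X_1=1-\lambda_0a$. Take plain steps outside $J$, and put
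$$s_n=2\sigma\alpha_n,\qquad P_n=\sigma\alpha_n^{3/2}(1+i)Q_n,\qquad n\in J.$$
Regard $a$ temporarily as a variable, with all other parameters fixed. By induction, $X_n$ and $Y_n$ are polynomials in $-a$ of degree $n$ with positive leading coefficients. We can therefore choose $a\in\Gamma$ for which $Y_0,\dots,Y_N$ are distinct.

*Size of the increments.* Let $B=3/(\rho-\vartheta)$. We claim that
$$Q_n\ne0,\qquad|X_n-X_{n-1}|\le B\bar\alpha_n|Q_n|,\qquad|Y_{n-1}|\le2|Q_n|.$$
This holds for $n=1$, since $Q_1=1+O(\alpha_0)$.

If it holds for $n$, then $W_n$ and $Y_n$ both have the form $(1+O(\bar\alpha_n))Q_n$, and $|Z_n-W_n|\le2\alpha_n|Q_n|$. Identity (5) gives $Q_{n+1}=(1+O(\alpha_n))Q_n$. Moreover,
$$|X_{n+1}-X_n|\le(\vartheta B+2)\bar\alpha_n|Q_n|\le(B-\rho^{-1})\bar\alpha_{n+1}|Q_n|.$$
For small $\varepsilon$, this proves the claim for $n+1$.

It follows that $X_n$, $Y_{n-1}$, $Y_n$ and $Q_{n+1}$ all have the form $(1+O(\bar\alpha_n))Q_n$. Hence
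$$Y_n-W_n=\big(-\lambda_na+O(\bar\alpha_n^2)\big)Q_n,\qquad Z_n-Y_n=P_n+O(\bar\alpha_n^2)Q_n.\tag{25}$$

Put $\mu_1=\lambda_0$ and $\mu_{n+1}=\vartheta_n\mu_n+\beta_n\lambda_n$, so that $\mu_n>0$. Write
$$X_n-X_{n-1}=(-\mu_na+\zeta_n)Q_n.$$
Then $\zeta_1=O(\bar\alpha_1^2)$, and (25) gives $|\zeta_{n+1}|\le\vartheta|\zeta_n|+O(\bar\alpha_n^{3/2})$. Since $\vartheta<\rho^{3/2}$, induction yields $\zeta_n=O(\bar\alpha_n^{3/2})$.

*The steps in $J$ are active.* Let $n\in J$. By (25), $Z_{n-1}-Y_{n-1}=O(\alpha_n^{3/2})Q_n$, which gives (A1). Next,
$$\begin{aligned}Y_n-Y_{n-1}&=(Y_n-W_n)+\vartheta_n(X_n-X_{n-1})+\beta_{n-1}(Z_{n-1}-W_{n-1})-(Y_{n-1}-W_{n-1})\\&=-\big(\lambda_n+\vartheta_n\mu_n-(1-\beta_{n-1})\lambda_{n-1}\big)aQ_n+O(\alpha_n^{3/2})Q_n.\end{aligned}$$
Here $\lambda_{n-1}\le\lambda_n/\rho$ and $(1-\beta)/\rho\le1-\beta/2$, so the coefficient in parentheses is at least $\beta\lambda_n/2$. Therefore
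$$-\langle aY_{n-1},Y_n-Y_{n-1}\rangle\ge c\alpha_n\big(\tfrac\beta2-O(\sqrt{\alpha_n})\big)|Y_{n-1}|^2.$$
This gives (A2), because $6s_n=\frac38\beta\alpha_n$. By (25),
$$\langle P_n,Z_n-Y_n\rangle=\big(2\sigma^2+O(\sqrt{\alpha_n})\big)\alpha_n^3|Y_{n-1}|^2.$$
This gives (A3), because $\alpha_ns_n^2=4\sigma^2\alpha_n^3$. Finally, $\langle1+i,-a\rangle\ge c/3$ on $\Gamma$, so
$$\langle P_n,Z_n-W_n\rangle\ge\sigma\alpha_n^{5/2}\big(\tfrac13-O(\sqrt{\alpha_n})\big)|Q_n|^2>0,$$
which is (A4).

Lemma 3.4(a) now applies. Its formula for $f(y_0,\cdot)$ shows that the initialization of Algorithm 1 returns $x_1=(X_1,0)$.

*Growth.* By (5) and (25),
$$\log\frac{|Q_{n+1}|}{|Q_n|}=T_n\beta_n\big(\sigma\alpha_n^{3/2}\mathbf 1_J(n)-\lambda_n\operatorname{Re}a\big)+O(\bar\alpha_n^2).$$
For $n\in J$, this is at least $\frac12\beta\sigma\alpha_n^{3/2}-3T\gamma\lambda_n$. For $n\notin J$, the same bound holds after subtracting $K\bar\alpha_n$. Summing, and using (24) and $|X_n|\ge|Q_n|/2$, proves (23). □

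With constant parameters, one bifunction can prevent convergence forever.

**Theorem 3.6.** *Let $\vartheta_n=\vartheta$, $\beta_n=\beta$ and $\lambda_n=\lambda$.*

(i) *If $K\gamma^2/c^3\le\lambda\le5/c$, there is a problem in $\mathcal P(\gamma,c)$, with $C=\mathbb R^3$, $p=0$ and $f$ continuous, on which Algorithm 1 with least-norm subgradients has a periodic run with $\|x_n\|=1$ for all $n\ge1$.*

(ii) *If $\lambda>5/c$, there is a problem in $\mathcal P(\gamma,c)$ with an unbounded run.*

*Proof.* When $C=\mathbb H$, the initialization places no restriction on the subsequent run. Indeed, any prescribed $x_1$ is obtained from $w_0=x_1+\lambda v$ with $v\in\partial_2f(y_0,x_1)$. If $\vartheta>0$, choose $x_{-1}$ to produce this $w_0$. If $\vartheta=0$, take $x_0=w_0$, since $x_0$ is not used again.

(i) The class $\mathcal P(\gamma,c)$ grows with $c$. After replacing $c$ by $\varepsilon c/5$ and enlarging $K$, we may therefore assume
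$$\alpha:=c\lambda\le\varepsilon,\qquad3\gamma\lambda\le\sigma\alpha^{3/2},\qquad\text{where }\sigma=\beta/32.$$
These inequalities imply $c\ge6\gamma$. Fix $a\in\Gamma$ and put $L=-\operatorname{Im}a\ge\sqrt3\,c/2$. Let
$$\varphi=\frac{\beta(\lambda L+\sigma\alpha^{3/2})}{1-\vartheta},\qquad N=\lceil2\pi/\varphi\rceil,\qquad\omega=e^{2\pi i/N}=1+i\varphi+O(\alpha^2).$$
With $s_n=s=2\sigma\alpha$, define
$$X_n=\omega^n,\qquad W_n=\big(1+\vartheta(1-\bar\omega)\big)X_n,\qquad Y_n=\frac{W_n}{1+\lambda(1-s)a\bar\omega},$$
$$Z_n=W_n+\frac{X_{n+1}-W_n}\beta,\qquad P_n=Z_n-W_n+\lambda aY_n.$$
This is an $N$-periodic solution of (19), and $Y_1,\dots,Y_N$ are distinct. Expanding gives $Y_n=(1+O(\alpha))X_n$ and
$$\begin{aligned}Z_n-W_n&=\big(i\lambda L+i\sigma\alpha^{3/2}+O(\alpha^2)\big)X_n,\\P_n&=\big(\lambda\operatorname{Re}a+i\sigma\alpha^{3/2}+O(\alpha^2)\big)X_n,\\Z_n-Y_n&=P_n+O(\alpha^2).\end{aligned}$$
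Since $0<\lambda\operatorname{Re}a\le\sigma\alpha^{3/2}$, we have $|P_n|^2\le2\sigma^2\alpha^3+O(\alpha^{7/2})$. This gives (A1) and (A3). Conditions (A2) and (A4) follow from
$$\langle-a,\omega-1\rangle\ge\tfrac34\beta c\alpha-O(c\alpha^2),\qquad\langle P_n,Z_n-W_n\rangle=\sigma\lambda L\alpha^{3/2}+O(\alpha^3).$$
Lemma 3.4(b) gives the required problem.

(ii) Take $f(x,y)=cx(y-x)$ on $C=\mathbb R$. Then $H_n=\mathbb R$, and the iteration is a linear map of $(x_n,x_{n-1},y_{n-1})$ with trace
$$(1+\vartheta)(1-\beta c\lambda)-c\lambda<-3.$$
It therefore has an eigenvalue of modulus greater than one. □

In the examples of Theorems 3.5 and 3.6(i), $y_n\ne w_n$ at every constructed step, so the stopping test of [13] is not triggered. The same runs occur for any closed convex set $C$ containing $0$, $x_1$ and the points $y_n$.

## 4. Application to Variational Inequality Problem

Let $F:\mathbb H\to\mathbb H$ be $L$-Lipschitz continuous, and let $g:\mathbb H\to\mathbb R$ be convex and continuous. The corresponding *mixed variational inequality* is (EP) with
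$$f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x).\tag{26}$$
A nonsmooth $g$ still allows the half-space to exclude the solution, but the effect is smaller.

**Corollary 4.1.** *Suppose that the bifunction (26) satisfies* (C1), *that* (EP) *has a solution, and that* (P) *holds. Put $c=\max\{L/2,\gamma\}$. Then Theorem 3.3 holds with $(c\lambda_j)^2$ in place of $(c\lambda_j)^{3/2}$. The same is true if $g=0$ and $H_n$ is built with $F(w_n)$ in place of $v_n$, as in* [13, Corollary 4.1].

*Proof.* The bracket in (6) equals $\langle F(y_{n-1})-F(y_n),z_n-y_n\rangle$. Hence $\|z_n-y_n\|\le2\alpha_n\|y_n-y_{n-1}\|$.

For the second half-space, $y_n$ and $z_n$ are the projections onto $H_n$ of $w_n-\lambda_nF(w_n)$ and $w_n-\lambda_nF(y_n)$, respectively. Hence $\|z_n-y_n\|\le2\alpha_n\|w_n-y_n\|$. In both cases Lemma 3.2 applies with $\nu=1$. □

## 5. Illustration for Common Step Sizes

For given parameter sequences, let $\mathcal E_n(\gamma,c)$ be the supremum of $R_n/R_1$ over all problems in $\mathcal P(\gamma,c)$ and all runs of Algorithm 1 with $y_0\in C$ and $R_1>0$. Put $\kappa=c/\gamma$.

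**Corollary 5.1.** *Let the parameters be constant. Algorithm 1 converges on all of $\mathcal P(\gamma,c)$ if $\lambda\le\gamma^2/(Kc^3)$, and fails on some problem if $\lambda\ge K\gamma^2/c^3$. As $\kappa\to\infty$,*
$$\inf_{\lambda>0}\ \limsup_{n\to\infty}\mathcal E_n(\gamma,c)^{1/n}=1-\Theta(\kappa^{-3}).$$

*Proof.* We have $(c\lambda)^{3/2}=\gamma\lambda\sqrt{c^3\lambda/\gamma^2}$. If $\lambda$ is at most a small enough multiple of $\gamma^2/c^3$, then (18) gives convergence with factor at most $\exp(-\gamma\lambda/(2K))$.

Theorem 3.6 excludes $\lambda\ge K\gamma^2/c^3$. For the remaining step sizes, $c\lambda\le\varepsilon$ once $\kappa$ is large. By (23), the factor is then at least $\exp(-K\gamma\lambda)\ge1-O(\kappa^{-3})$. □

**Corollary 5.2.** *Fix $c$, and let* (P) *hold with $c\lambda_0\le\varepsilon$.*

(i) *We have $\sup_{0<\gamma\le c}\sup_n\mathcal E_n(\gamma,c)<\infty$ if and only if $\sum\lambda_n^{3/2}<\infty$.*

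(ii) *If $c\lambda_n=\varepsilon(n+1)^{-\theta}$ with fixed $0<\theta<2/3$, then, with constants also depending on $\theta$,*
$$\sup_n\mathcal E_n(\gamma,c)=\exp\Theta\big(\kappa^{2/\theta-3}\big)\qquad\text{as }\kappa\to\infty.$$

*Proof.* In (i), sufficiency follows from (18). For necessity, let $\gamma\to0$ in (23) for each fixed $n$.

In (ii), the summands in (18) are nonpositive for $j$ beyond a large multiple of $\kappa^{2/\theta}$. Those in (23) are at least $(c\lambda_j)^{3/2}/(2K)$ for $j$ up to a small multiple of $\kappa^{2/\theta}$. Up to either cutoff, the sum of $(j+1)^{-3\theta/2}$ has order $\kappa^{2/\theta-3}$. □

**Discussion.**

(i) Among the step sizes tested in [13] are $(n+1)^{-1}$ and $(n+1)^{-1/2}$. Scaled as in Corollary 5.2, the first gives an error bound independent of $\gamma$, while the second allows the error to grow by $e^{\Theta(\kappa)}$ before converging. The test bifunction in [13] is smooth, so those experiments cannot reveal this effect.

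(ii) The loss comes from the choice of half-space. Suppose $C\subset H_n$, $\vartheta_n=0$ and $\beta_n=1$. Then [13, Lemma 3.1] applies and reads
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-(1-4\alpha_n)\|x_n-y_n\|^2-(1-2\alpha_n)\|x_{n+1}-y_n\|^2\\&+4\alpha_n\|x_n-y_{n-1}\|^2-2\gamma\lambda_n\|y_n-p\|^2.\end{aligned}$$
For $\alpha_n\le1/16$, the quantity $\Phi_n=\|x_n-p\|^2+\frac12\|x_n-y_{n-1}\|^2$ therefore satisfies $\Phi_{n+1}\le(1-\gamma\lambda_n)\Phi_n$. With $\lambda_n=1/(16c)$, it halves in $O(\kappa)$ iterations.

(iii) If Step 2 is deleted by putting $z_n=y_n$, Lemma 3.2 applies with $\nu=1$. A constant step of order $\gamma/c^2$ then gives a factor at most $1-1/(K\kappa^2)$. In the worst case, a correction based on the least-norm subgradient is thus slower than no correction.

## 6. Conclusion

On solvable problems and with non-increasing step sizes, the convergence theorem of [13] remains true for every choice of subgradient. Its error bound, however, must contain the growth term $\sum(c\lambda_n)^{3/2}$, and no choice of inertia or relaxation satisfying (P) removes it. The same term limits constant step sizes to order $\gamma^2/c^3$. Our construction does not produce monotone bifunctions, and we leave open whether strong monotonicity improves the power $3/2$.
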